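# Exact slack relaxation in trajectory optimization: Mirrors and polar symmetry

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Non convex optimization; Slack variables; Reflection groups; Polar representations

## Abstract

The slack convex feasible set algorithm (SCFS) of Liu and Tomizuka removes nonlinear dynamic equalities by evaluating the input cost at a slack variable $y$ with $-y\le u\le y$. Its justification is that the cost is symmetric. This paper determines how much symmetry is needed by relaxations that keep the cost function and link $u$ to $y$ through a convex set. First, for a given real analytic, strictly convex cost minimized at the origin, the least number of dynamic equalities left by an exact polyhedral relaxation is the dimension of the intersection of the mirrors of the cost. When this dimension is zero, two inequalities per input are necessary and sufficient. Second, consider all smooth, strictly convex costs minimized at the origin and invariant under a compact orthogonal group. They share an exact convex relaxation that leaves no dynamic equality if and only if the group is polar and the mirrors of its Weyl group meet only at the origin. The relaxations constructed preserve stationary points when the input set shares the symmetry.

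## 1. Introduction

Trajectory optimization for robots is commonly performed by solving a sequence of convex problems. The convex feasible set algorithm (CFS) [1] restricts each of them to a convex subset of the feasible region. Under nonlinear equality constraints such a subset can be a single point. The SCFS algorithm [2] avoids this difficulty by moving the cost and the input bound from the input $u$ to a slack variable $y$, and requiring $-y\le u\le y$. After $u$ is eliminated through the dynamics, only inequalities remain. A related slack for the norm of the input is used in lossless convexification [3].

However, the relaxation in [2] is tied to sign changes of individual inputs. Robotic systems have other symmetries, such as a triangular arrangement of actuators or a rotation of the reference frame, and some have none. This raises the question: *is symmetry necessary for such a relaxation, and which symmetries are sufficient?*

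In this paper, the question is answered for relaxations that keep the cost function and replace $-y\le u\le y$ with another convex constraint. Reformulations that change the cost, such as exact penalties, are not considered. Theorem 9 treats one analytic cost and polyhedral constraints. No symmetry is assumed, and it is shown that every equality removed requires an independent mirror of the cost. Theorem 12 treats arbitrary convex constraints, and classifies the compact groups whose invariant costs can all be relaxed by one constraint.

The closest earlier work is the theory of group majorization [4] and normal decomposition systems [5]. It concerns nonexpansive canonical forms, such as sorting or the singular value map. These exist exactly for polar groups whose Weyl group is generated by reflections. See [6] for finite groups, [9] for the general statement, and [7,8] for equivalent properties. A canonical form is constant on orbits, whereas the optimal slack need not be. Hence those results do not provide the necessary conditions proved here, and the class in Theorem 12 is strictly larger than theirs.

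For the single cost $\|u\|^2$, Muñoz, Paat and Serrano [10] described the maximal full dimensional convex subsets of $\{\|u\|\le\|y\|\}$ by nonexpansive maps, and the polyhedral ones by piecewise isometries. Lemmas 10 and 14 adapt these ideas to other costs and to groups. The construction in Section 4.1 uses the reflection relations of [11,12]. The main contribution of this paper is the necessity part of the two theorems.

Section 2 states the problem, and Section 3 introduces general slack relaxations. Sections 4 and 5 prove the two theorems. Section 6 gives examples, and Section 7 concludes.

## 2. Problem formulation

### 2.1. The notations

Let $x$ be the state trajectory and $u=(u_0,\dots,u_{h-1})\in\mathbb R^d$ the input trajectory, where $u_q\in\mathbb R^m$ and $d=mh$. The closed unit ball is $B$. The function $\iota_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere. The normal cone of a convex set $K$ is $\mathcal N_K$.

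A *reflection* is a linear involution whose fixed points form a hyperplane, called its *mirror*. For a group $G$ of linear maps, $Z(G)$ denotes the intersection of the mirrors of all reflections in $G$. It is the whole space if $G$ contains no reflection.

### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem*)**.**

$$\min_{x,u}\ J_1(x)+J(u)\quad\text{s.t.}\quad x\in\Gamma,\ \ u\in\Omega,\ \ F(x)+H(x)u=0. \tag{1}$$

**Assumption 2** (*Input Cost*)**.** The function $J:\mathbb R^d\to\mathbb R$ is smooth, strictly convex and minimized at $0$. Such a cost is called *admissible*.

**Assumption 3** (*Remaining Data*)**.** The functions $J_1$, $F$ and $H$ are smooth, and $H(x)$ is nonsingular. The set $\Omega$ is closed and convex, with $0$ in its interior.

An admissible cost has bounded sublevel sets. The dynamics can be written as $u=\mu(x):=-H(x)^{-1}F(x)$. The state constraint $\Gamma$ is never modified, so its form is irrelevant. We write $\mathcal N_\Gamma(x)$ for the cone of multiplier terms that it contributes to the Karush–Kuhn–Tucker (KKT) conditions.

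## 3. The slack relaxation

### 3.1. The relaxed problem

**Definition 4.** A *slack set* is a closed convex set $K\subset\mathbb R^d\times\mathbb R^d$. It is *exact* for a function $f$ if

$$f(u)=\min\{f(y):(u,y)\in K\}\quad\text{for all }u\in\mathbb R^d. \tag{2}$$

Its *defect* is the dimension of the space of vectors $a$ for which some equation $\langle a,u\rangle=\langle b,y\rangle+\beta$ holds throughout $K$.

**Problem 5** (*The Relaxed Problem*)**.**

$$\min_{x,y}\ J_1(x)+J(y)\quad\text{s.t.}\quad x\in\Gamma,\ \ y\in\Omega,\ \ (\mu(x),y)\in K. \tag{3}$$

The defect counts the equalities in (3) that still involve the dynamics. The set $\{y=u\}$ has defect $d$. A set with nonempty interior, such as the set $\{-y\le u\le y\}$ of [2], has defect zero. If $\mu$ has bounded second derivatives, each linear inequality of $K$ gives a semi-convex inequality in (3), which is the type of constraint that CFS handles.

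Auxiliary variables that do not enter the cost are covered by Definition 4. They can be projected out, and taking the closure preserves (2) for continuous $f$.

### 3.2. Basic properties

**Lemma 6.** *Let $K$ be exact for an admissible $J$. The minimizer $\Phi(u)$ in (2) is unique and continuous in $u$, and $\Phi(0)=0$. For all $v\in\mathbb R^d$ and $(u,y)\in K$,*

$$\langle\nabla J(\Phi v),\,y-\Phi v\rangle\ \ge\ \langle\nabla J(v),\,u-v\rangle. \tag{4}$$

**Proof.** Uniqueness and $\Phi(0)=0$ follow from Assumption 2. The map $\Phi$ is locally bounded and has the closed graph $\{(u,y)\in K:J(y)=J(u)\}$, so it is continuous. The function $J(y)-J(u)$ is nonnegative on $K$ and vanishes at $(v,\Phi v)$. Its derivative along the segment toward $(u,y)$ gives (4). □

Let $\tilde J=J+\iota_\Omega$, and consider the condition

$$0\in\nabla J_1(x)+D\mu(x)^Tp+\mathcal N_\Gamma(x). \tag{5}$$

A feasible $(x,u)$ is *stationary* for Problem 1 if (5) holds for some $p\in\partial\tilde J(u)$. A feasible $(x,y)$ is *stationary* for Problem 5 if (5) holds for some $(p,-w)\in\mathcal N_K(\mu(x),y)$ with $w\in\partial\tilde J(y)$. For polyhedral $K$ and $\Omega$, these are the KKT conditions. The next statement extends [2, Proposition 15].

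**Proposition 7** (*Equivalence*)**.** *Let $K$ be exact for $J$ and for $\tilde J$, and let $u=\mu(x)$. Then $(x,y)$ is stationary for Problem 5 if and only if $(x,u)$ is stationary for Problem 1 and $y=\Phi u$.*

**Proof.** Let $(x,y)$ be stationary. For all $(u',y')\in K$,

$$\tilde J(y')\ge\tilde J(y)+\langle w,y'-y\rangle\ge\tilde J(y)+\langle p,u'-u\rangle .$$

Minimizing over $y'$ gives $\tilde J(u')\ge\tilde J(y)+\langle p,u'-u\rangle$. The case $u'=u$ shows that $y=\Phi u$ and $\tilde J(y)=\tilde J(u)$. Hence $p\in\partial\tilde J(u)$.

Conversely, if $p\in\partial\tilde J(u)$, then $(u,\Phi u)$ minimizes $\tilde J(y')-\langle p,u'\rangle$ over $K$. This function is finite and continuous at $(0,0)\in K$. The subdifferential sum rule then provides $w$. □

### 3.3. Limitations of the box relaxation

The set $\{-y\le u\le y\}$ can be exact only for costs that are invariant under the sign change of each entry. The symmetry assumed in [2] must therefore be read entry by entry. For instance, the even cost

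$$J(u)=u_0^2+u_1^2+(u_1-u_0)^2 \tag{6}$$

equals $6$ at $u=(1,-1)$, while the slack $y=(1,1)$ costs only $2$. The next two sections determine when a different slack set removes such a gap.

## 4. Polyhedral relaxation of a given cost

Let $G_J$ be the group of invertible linear maps $L$ with $J\circ L=J$. It preserves a bounded sublevel set with $0$ in its interior, so it is compact. In this section, the inner product is chosen to make $G_J$ orthogonal.

### 4.1. The mirror relaxation

Let $\alpha_1,\dots,\alpha_r$ be linearly independent unit vectors, not necessarily orthogonal. Put $s_iv=v-2\langle\alpha_i,v\rangle\alpha_i$. For $t\in\mathbb R^r$, put $v_i=u+\sum_{j\le i}t_j\alpha_j$. Define $K_\alpha$ as the set of pairs $(u,y)$ such that, for some $t$,

$$y=v_r,\qquad-\langle\alpha_i,v_i\rangle\le\langle\alpha_i,v_{i-1}\rangle\le\langle\alpha_i,v_i\rangle,\quad i=1,\dots,r. \tag{7}$$

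The vector $t$ is a linear function of $y-u$, so no additional variable is needed. For the standard basis, (7) reduces to $-y\le u\le y$. Define also

$$\phi_i(v)=\begin{cases}v&\langle\alpha_i,v\rangle\ge0,\\ s_iv&\langle\alpha_i,v\rangle<0.\end{cases} \tag{8}$$

**Lemma 8.** *The polyhedron $K_\alpha$ has dimension $d+r$ and defect $d-r$. It is exact for every convex $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ invariant under $s_1,\dots,s_r$.*

**Proof.** Choosing $t_1,\dots,t_r$ successively large makes all inequalities in (7) strict. Hence the affine hull of $K_\alpha$ is $\{y-u\in\operatorname{span}(\alpha_1,\dots,\alpha_r)\}$, which gives the dimension and the defect.

The $i$th pair of inequalities says that $v_{i-1}$ lies on the segment from $s_iv_i$ to $v_i$. Thus $f(v_{i-1})\le f(v_i)$, and $f(u)\le f(y)$. Equality is attained by taking $v_i=\phi_i(v_{i-1})$. □

### 4.2. Theoretical results

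**Theorem 9** (*Necessity of Mirrors*)**.** *Let $J$ be admissible and real analytic. The least defect of a polyhedral slack set that is exact for $J$ equals $\dim Z(G_J)$. If $Z(G_J)=\{0\}$, the least number of linear inequalities in $(u,y)$ that define an exact slack set of defect zero is $2d$.*

Two lemmas are needed. The first extracts symmetries of $J$ from the slack set. The second shows that these symmetries are related by reflections.

**Lemma 10.** *Let $J$ be as in Theorem 9, and let a polyhedron $K$ be exact for $J$. There are $L_1,\dots,L_k\in G_J$ such that $\Phi u\in\{L_1u,\dots,L_ku\}$ for all $u$. Each $L_i$ agrees with $\Phi$ on a nonempty open set, and its graph is the affine hull of a face of $K$.*

**Proof.** For a face $E$, let $U_E$ be the set of $u$ such that $(u,\Phi u)$ is in the relative interior of $E$. These finitely many sets cover $\mathbb R^d$, and each is a difference of two closed sets. Hence the union of their interiors is dense.

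Suppose $U_E$ contains an open ball $U$. The affine hull of $E$ then projects onto the whole $u$ space, so it has the form

$$\{(u,\,Lu+b+z):u\in\mathbb R^d,\ z\in T\}$$

for a linear map $L$ and a subspace $T$. For $u\in U$, the point $\Phi u$ minimizes $J$ on $Lu+b+T$ locally, and hence globally. Therefore

$$J(u)=\min_{z\in T}J(Lu+b+z),\qquad u\in U. \tag{9}$$

If $Lv\in T$ for some $v\ne0$, then (9) makes $J$ constant on a segment, contrary to strict convexity. So the map $\mathbb R^d\to\mathbb R^d/T$ induced by $L$ is injective. It follows that $T=\{0\}$ and $L$ is invertible.

Now $J(Lu+b)=J(u)$ on $U$, and thus everywhere by analyticity. Setting $u=0$ gives $b=0$. Hence $L\in G_J$, and $\Phi=L$ on $U_E$. Collect these maps over all such faces. The inclusion $\Phi u\in\{L_1u,\dots,L_ku\}$ holds on a dense set, and so everywhere by continuity. □

The next lemma rests on the known observation that adjacent orthogonal pieces of a continuous map differ by a reflection (see, e.g., [13]).

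**Lemma 11.** *Let $G$ be a group of orthogonal maps, and let $L_1,\dots,L_k\in G$. Let $\Phi$ be continuous, with $\Phi u\in\{L_1u,\dots,L_ku\}$ for all $u$. Every $L_i$ that agrees with $\Phi$ on a nonempty open set agrees with $\Phi$ on $Z(G)$. In particular, $\Phi$ is linear on $Z(G)$.*

**Proof.** Discard those $L_i$ for which the closed set $\{\Phi=L_i\}$ has empty interior. The remaining sets have a closed dense union, so $I(u)=\{i:\Phi u=L_iu\}$ is still nonempty for every $u$.

Remove from the space all kernels $\ker(L_i-L_j)$ of codimension at least two. The remainder $O$ is open, dense and connected. If $u\in O$ and $i,j\in I(u)$, then $L_i^{-1}L_j$ is the identity or a reflection in $G$. Hence $L_i$ and $L_j$ have the same restriction to $Z(G)$.

Since $I(u')\subset I(u)$ for $u'$ near $u$, this restriction is locally constant on $O$, and thus constant. Every remaining index occurs at some point of $O$. So all remaining $L_i$ coincide on $Z(G)$, and $\Phi$ equals them there. □

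**Proof of Theorem 9.** Let $r=d-\dim Z(G_J)$, and choose $r$ reflections in $G_J$ with independent normals. Lemma 8 gives an exact polyhedron of defect $\dim Z(G_J)$. It is defined by $2d$ inequalities when $r=d$.

Now let $K$ be any exact polyhedron, and take $L_1,\dots,L_k$ from Lemma 10. By Lemma 11,

$$Z(G_J)\subset Z':=\{z:L_1z=\dots=L_kz\}.$$

For $L\in G_J$, we have $\nabla J(Lz)=L\nabla J(z)$. Since $Z'$ is the common fixed space of the maps $L_1^{-1}L_i$, it follows that $\nabla J(Z')\subset Z'$. For $z\in Z'$, we have $\Phi z=L_1z$, and (4) becomes

$$\langle\nabla J(z),\,L_1^{-1}y-u\rangle\ge0\quad\text{for all }(u,y)\in K. \tag{10}$$

Given $(u,y)\in K$, take $z$ to be the orthogonal projection of $u-L_1^{-1}y$ onto $Z'$. Then (10) reads $\langle\nabla J(z),z\rangle\le0$, which forces $z=0$ by Assumption 2. Therefore

$$\langle a,u\rangle=\langle L_1a,y\rangle\quad\text{for all }a\in Z',\ (u,y)\in K. \tag{11}$$

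The defect is thus at least $\dim Z'\ge\dim Z(G_J)$.

Finally, suppose the defect is zero, so that $Z'=\{0\}$. The direction $(a,b)$ of any line in $K$ is parallel to every nonempty face. Then $b=L_ia$ for all $i$, which gives $a=b=0$. Hence $K$ contains no line, and the normals of its defining inequalities span $\mathbb R^{2d}$. There are at least $2d$ of them. □

## 5. Convex relaxation for a symmetry class

Let $G\subset O(d)$ be a compact group with Lie algebra $\mathfrak g$. A slack set is called *$G$-exact* if it is exact for every admissible $G$-invariant cost. It is not required to be polyhedral or to have any symmetry itself.

### 5.1. Polar groups

The normal space of the orbit $Gv$ at $v$ is $N_v=(\mathfrak gv)^\perp$. A point is *regular* if its orbit has the largest possible dimension $\nu$. We use three elementary facts.

- **(F1)** We have $w\in N_v$ if and only if $v\in N_w$. Both hold if $\langle v,w\rangle=\max_{g\in G}\langle gv,w\rangle$. In particular, each $N_v$ meets every orbit.
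- **(F2)** For small $\xi\in N_v$, the distance from $v+\xi$ to $Gv$ is $\|\xi\|$. This is the tubular neighborhood theorem.
- **(F3)** Regular points are dense in any subspace that contains one, since the other points are the common zeros of certain minors.

The group is *polar* if it has a *section*, that is, a subspace $\Sigma$ that meets every orbit and satisfies $\Sigma\subset N_v$ for all $v\in\Sigma$. Its *Weyl group* is $W=\{g|_\Sigma:g\in G,\ g\Sigma=\Sigma\}$. A finite group is polar, with $\Sigma=\mathbb R^d$ and $W=G$. For polar $G$, the following results are known [14,15,9].

- **(P1)** The sections are the normal spaces at regular points, and they are conjugate under $G$. The group $W$ is finite, and $Gv\cap\Sigma=Wv$ for $v\in\Sigma$.
- **(P2)** There is a nonexpansive map $\pi:\mathbb R^d\to\Sigma$ with $\pi u\in Gu$. It sends each orbit of the identity component of $G$ to its representative in a closed Weyl chamber of that component.

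### 5.2. Theoretical results

**Theorem 12** (*Classification of Symmetries*)**.** *A compact group $G\subset O(d)$ has a $G$-exact slack set of defect zero if and only if $G$ is polar and $Z(W)=\{0\}$. In that case, the slack set can be chosen with nonempty interior. Every $G$-exact slack set is exact for all $G$-invariant convex functions with values in $\mathbb R\cup\{+\infty\}$.*

By the last statement, Proposition 7 applies whenever $J$ and $\Omega$ are $G$-invariant. To prove the theorem, we turn a slack set into a map, improve the map to a retraction, and obtain a section from the retraction.

**Definition 13.** A *fold* is a nonexpansive map $\Phi:\mathbb R^d\to\mathbb R^d$ with $\Phi u\in Gu$ for all $u$. It is *strict* if $\Phi(-u)\ne-\Phi(u)$ for all $u\ne0$.

A fold preserves norms, so nonexpansiveness is equivalent to

$$\langle\Phi u,\Phi v\rangle\ge\langle u,v\rangle. \tag{12}$$

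Taking $v=tu$ shows that $\Phi(tu)=t\Phi(u)$ for $t\ge0$. The folds include $G$ and are closed under composition. By the Arzelà–Ascoli theorem, they form a compact set under uniform convergence on $B$. A fold is strict exactly when it shortens the distance between $u$ and $-u$ for every $u\neq0$. Hence $\Psi\circ\Phi$ is strict whenever $\Phi$ is strict and $\Psi$ is a fold.

**Lemma 14.** *The last statement of Theorem 12 holds. If there is a $G$-exact slack set of defect zero, then there is a strict fold. If there is a strict fold, then there is a $G$-exact slack set with nonempty interior.*

**Proof.** Let $K$ be $G$-exact, and let $\Phi$ be the minimizer for the cost $\|u\|^2$. Then $\|\Phi v\|=\|v\|$, and (4) gives

$$\langle v,u\rangle\le\langle\Phi v,y\rangle\quad\text{for all }v\in\mathbb R^d \tag{13}$$

whenever $(u,y)\in K$. Taking $y=\Phi u$ proves (12).

Suppose $\Phi u\notin Gu$ for some $u$, which must be nonzero. Averaging a bump function over $G$ gives a smooth invariant function $\psi$, with compact support away from $0$, such that $\psi(u)=1$ and $\psi(\Phi u)=0$. For small $\epsilon>0$, the cost $\|\cdot\|^2+\epsilon\psi$ is admissible. It is smaller at $\Phi u$ than at $u$, which contradicts exactness. So $\Phi$ is a fold.

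By (13), $\langle v,u\rangle\le\max_{g\in G}\langle v,gy\rangle$ for all $v$. Hence $u\in\operatorname{conv}(Gy)$, and $f(u)\le f(y)$ for every invariant convex $f$. Equality holds at $y=\Phi u$. This proves the first claim.

If $\Phi(-v)=-\Phi v$, then (13) for $v$ and $-v$ gives an equation on $K$. So $\Phi$ is strict when the defect is zero.

Conversely, let $\Phi$ be a strict fold, and define $K$ by (13). It contains the graph of $\Phi$, so it is $G$-exact by the argument above. Put $e=\int_B\Phi w\,dw$. For a unit vector $v$,

$$\langle\Phi v,e\rangle=\int_B\big(\langle\Phi v,\Phi w\rangle-\langle v,w\rangle\big)\,dw>0,$$

since the integrand is continuous, nonnegative, and positive at $w=-v$. Only unit vectors are needed in (13). By compactness of the sphere, $(0,e)$ is an interior point of $K$. □

The next lemma uses the idea, familiar from Bruck [16], of finding a retraction as a minimal element in a compact family of nonexpansive maps.

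**Lemma 15.** *If a strict fold exists, then there are a closed convex cone $D$ and a strict fold $\Pi:\mathbb R^d\to D$ such that $\Pi$ is the identity on $D$, and every fold agrees on $D$ with a linear isometry.*

**Proof.** Let $\Phi_*$ be a strict fold. The family $\{\Psi\circ\Phi_*:\Psi\text{ is a fold}\}$ is compact and consists of strict folds. Choose a member $\Phi$ that minimizes

$$\int_B\int_B\|\Phi u-\Phi v\|^2\,du\,dv .$$

Let $Y=\Phi(\mathbb R^d)$, let $D$ be its closed convex hull, and let $V=\operatorname{span}D$.

For any fold $\Psi$, the map $\Psi\circ\Phi$ belongs to the family, and its integrand is nowhere larger. By minimality, continuity and homogeneity, $\Psi$ preserves distances on $Y$. It also preserves norms, so it agrees on $Y$ with a linear isometry $L:V\to\mathbb R^d$. If $a=\sum t_iy_i$ with $t_i\ge0$ and $y_i\in Y$, then (12) gives

$$\langle\Psi a,La\rangle=\sum t_i\langle\Psi a,\Psi y_i\rangle\ge\sum t_i\langle a,y_i\rangle=\|a\|^2 .$$

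Hence $\Psi a=La$, and $\Psi=L$ on $D$ by continuity.

Apply this with $\Psi=\Phi$. Then $L$ is an orthogonal map of $V$, and $\Phi^k=L^{k-1}\Phi$. Choose $k_j\to\infty$ such that $L^{k_j}\to I$. The limit $\Pi=\lim_j\Phi^{k_j}=L^{-1}\Phi$ belongs to the family, takes values in $D$, and fixes $D$ pointwise. □

**Proposition 16** (*Polarity*)**.** *If $G$ has a strict fold, then $G$ is polar.*

**Proof.** Take $\Pi$ and $D$ from Lemma 15, and let $V=\operatorname{span}D$.

*Step 1: $N_a\subset V$ for every $a$ in the relative interior of $D$.*

Let $\xi\in N_a$ be small and nonzero, and put $\eta=\Pi(a+\xi)-a\in V$. Since $\Pi(a+\xi)\in G(a+\xi)$, (F2) gives $\|\eta\|\ge\|\xi\|$. For small $\rho>0$, the point $b=a-\rho\eta/\|\eta\|$ is in $D$. Then

$$\rho+\|\xi\|\le\|\Pi(a+\xi)-\Pi b\|\le\big\|\xi+\rho\eta/\|\eta\|\big\| .$$

Equality must hold in the triangle inequality. So $\xi$ is parallel to $\eta$, and $\xi\in V$.

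*Step 2: There is $c\in D$ such that $N_c=V$ and $Gc$ spans $\mathbb R^d$.*

Let $c$ be the centroid of $D\cap B$ in $V$. It lies in the relative interior of $D$. For $g\in G$, the fold $\Pi\circ g$ agrees on $D$ with an orthogonal map of $V$. This map sends $D\cap B$ into itself and preserves volume, so it fixes $c$. Thus $\Pi(gc)=c$.

By (12), $\langle c,a\rangle\ge\langle gc,a\rangle$ for all $a\in D$ and $g\in G$. Hence $D\subset N_c$ by (F1), and $N_c=V$ by Step 1.

Suppose $\xi\perp Gc$. Then $\xi\in N_c=V$, so $c+t\xi\in D$ for small $t>0$. Also $\langle c,\Pi\xi\rangle=0$, since $\Pi\xi\in G\xi$. By (12),

$$t\langle\xi,\Pi\xi\rangle=\langle c+t\xi,\Pi\xi\rangle\ge\langle c+t\xi,\xi\rangle=t\|\xi\|^2 .$$

Hence $\Pi\xi=\xi$. The same argument gives $\Pi(-\xi)=-\xi$. Since $\Pi$ is strict, $\xi=0$.

*Step 3: Choice of a subspace $\Sigma$.*

Call a subspace *saturated* if it contains a regular point and contains $N_v$ for each of its regular points $v$. This is a variant of the generalized sections of [17]. The image of a saturated subspace under $g\in G$ is saturated. So is the intersection of two saturated subspaces that share a regular point.

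We first check that $V$ is saturated. The cone $D$ meets every orbit, so it contains a regular point $p$. By Step 1,

$$\dim(\mathfrak ga+V^\perp)\le\nu$$

for all $a$ in an open subset of $V$. This condition is the vanishing of minors that are polynomial in $a$, so it holds on all of $V$. At a regular point $a\in V$, it gives $V^\perp\subset\mathfrak ga$, that is, $N_a\subset V$.

Let $\Sigma$ have the least dimension among all saturated subspaces. It meets every orbit by (F1), so after applying an element of $G$ we may assume $p\in\Sigma$. Then $\Sigma\cap V$ is saturated, and minimality gives $\Sigma\subset V$. Since $p\in N_c$, we also have $c\in N_p\subset\Sigma$.

*Step 4: $\Sigma$ is a section.*

Let $W$ be the compact group of restrictions to $\Sigma$ of those $g\in G$ with $g\Sigma=\Sigma$. For regular $v,w\in\Sigma$, choose $g\in G$ that maximizes $\langle gv,w\rangle$. By (F1), $gv\in N_w\subset\Sigma$. Hence $\Sigma\cap g\Sigma$ is saturated, and minimality gives $g\Sigma=\Sigma$. By (F3) and continuity,

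$$\max_{g\in G}\langle gv,w\rangle=\max_{g\in W}\langle gv,w\rangle\quad\text{for all }v,w\in\Sigma. \tag{14}$$

If $\xi\in\Sigma$ is orthogonal to $Wc$, then (14) with $v=c$ and $w=\pm\xi$ shows that $\xi\perp Gc$. By Step 2, $Wc$ therefore spans $\Sigma$.

The tangent space of $Wc$ at $c$ lies both in $\mathfrak gc$ and in $\Sigma\subset N_c$, so it is zero. Hence $Wc$ is finite. Since $W$ permutes this finite spanning set, $W$ is finite.

Now let $v\in\Sigma$ be fixed by no element of $W$ other than the identity. For $w\in\Sigma$ near $v$, the right side of (14) equals $\langle v,w\rangle$. Then $w\in N_v$ by (F1), and so $\Sigma\subset N_v$. Such points $v$ are dense in $\Sigma$, and the condition $\mathfrak gv\perp\Sigma$ is closed. Hence it holds for every $v\in\Sigma$. Since $\Sigma$ meets every orbit, it is a section. □

**Proof of Theorem 12.** By Lemma 14, it suffices to show that a strict fold exists if and only if $G$ is polar and $Z(W)=\{0\}$.

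Let $\Phi$ be a strict fold. Then $G$ is polar by Proposition 16. By (P1) and (P2), the strict fold $\pi\circ\Phi$ sends each $v\in\Sigma$ into $Wv$. Lemma 11, applied in $\Sigma$ to the finite group $W$, shows that $\pi\circ\Phi$ is linear on $Z(W)$. Strictness forces $Z(W)=\{0\}$.

Conversely, let $G$ be polar with $Z(W)=\{0\}$. Choose reflections in $W$ whose unit normals $\alpha_1,\dots,\alpha_r$ form a basis of $\Sigma$. The maps $\phi_i$ in (8) are nonexpansive on $\Sigma$, so

$$\Phi=\phi_r\circ\dots\circ\phi_1\circ\pi$$

is a fold. Let $u\ne0$. Either $\pi$ brings $u$ and $-u$ strictly closer, or it sends them to a pair $\pm v$ with $v\ne0$. In the second case, let $i$ be the first index with $\langle\alpha_i,v\rangle\ne0$. The maps $\phi_1,\dots,\phi_{i-1}$ fix $\pm v$, and $\phi_i$ brings them strictly closer. Hence $\Phi$ is strict. □

## 6. Examples

*A rate penalty.* The cost (6) and a square input bound both have the mirrors $u_0=\pm u_1$. The constraints $|u_0+u_1|\le y_0+y_1$ and $|u_0-u_1|\le y_0-y_1$ are therefore exact.

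*Triangular symmetry.* Let $a_1=(1,0)$, $a_2$ and $a_3$ be planar unit vectors separated by $120^\circ$. At each time step, take the cost $\sum_k\exp\langle a_k,u_q\rangle$ and the bounds $\langle a_k,u_q\rangle\le1$. This cost is not even, so no linear change of inputs makes the box relaxation exact. Nevertheless, with $\alpha_1=(0,1)$ and $\alpha_2=(\sqrt3/2,-1/2)$, (7) gives at each step

$$y_q=u_q+t_1\alpha_1+t_2\alpha_2,\qquad t_1\ge\max\{0,-2u_q^{(2)}\},\qquad t_2\ge\max\{0,\ t_1-\sqrt3\,u_q^{(1)}+u_q^{(2)}\},$$

where superscripts denote entries. This relaxation is exact and has the same size as the one in SCFS.

*Even costs.* For $d\ge2$, the group $\{\pm I\}$ has no reflection. By Theorem 12, no slack set of defect zero is exact for all even admissible costs. For polyhedra, a single cost already fails. Consider

$$J(u)=u_0^2+u_1^2+u_0^4+(u_0+u_1)^6 .$$

A linear symmetry preserves each homogeneous part. It is therefore orthogonal and preserves the lines through $(1,0)$ and $(1,1)$, so $G_J=\{\pm I\}$. By (11), the only exact polyhedra are $\{y=u\}$ and $\{y=-u\}$.

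*Independent and common rotations.* If each $u_q$ can be rotated separately, the group $O(m)^h$ is polar, and $W$ consists of all sign changes. The constraints $\|u_q\|\le y_q^{(1)}$ are exact, as with the norm slack of [3].

Suppose instead that one element of $O(m)$ acts on all time steps, as in a change of reference frame, with $m,h\ge2$. Regard the input as an $m\times h$ matrix. Then $U'\in N_U$ exactly when $UU'^T$ is symmetric. The matrix $P$ with ones on its diagonal and zeros elsewhere is regular. The space $N_P$ contains two matrices $S_1,S_2$ that vanish outside the leading $2\times2$ block and whose blocks are symmetric and do not commute. Then $S_2\notin N_{S_1}$, so $N_P$ is not a section. By (P1), the group is not polar. Hence no slack set of defect zero is exact for all frame invariant admissible costs.

*Cyclic shifts.* For $m=1$ and $h\ge3$, the cyclic time shifts contain no reflection, so they fail the condition of Theorem 12. Adding all sign changes gives a group that satisfies it. This group is not generated by reflections, so it lies outside the class described in [6–9].

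## 7. Conclusion

This paper identified the symmetry required by slack relaxations that keep the cost function. For an analytic admissible cost, a polyhedral relaxation can remove exactly as many dynamic equalities as the cost has independent mirrors. For the admissible costs invariant under a compact orthogonal group, a common convex relaxation can remove all of them exactly when the group is polar and the mirrors of its Weyl group meet only at the origin. The least defect attainable for a general compact group remains to be determined.
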